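# NULL STATES AND STRONG FACTORISATION WITH RESPECT TO A CHAIN GRAPH

Claude

*Autonomous unpublished manuscript*

A discrete density which factorises with respect to a chain graph need not factorise *strongly*, that is, with regular conditional densities. We ask whether this can be repaired by giving the variables additional states of probability zero, and how many states it takes. For finite sample spaces the repair is always possible. In the worst case, the number of states per node is doubly exponential in the size of the component. We compute it exactly for components that are trees. For variables with $k\ge3$ states, and a class of components that excludes a minor or is closed under connected induced subgraphs, the number is bounded iff the components have bounded treewidth and spanning trees of bounded degree. On the $n\times n$ grid it is bounded for binary variables and at least exponential in $n$ for ternary ones.

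*Keywords:* chain graph, strong factorisation, null state, feasible splitting, treewidth, local certification

*AMS Subject Classification:* 62H05, 68T30, 05C83

## 1. INTRODUCTION

Frydenberg [8] showed that a strictly positive density is Markovian with respect to a chain graph iff it factorises, first over the components and then over complete sets within each of them. Lauritzen [14] extended the factorisation to densities with zeros. Zeros already cause difficulties for undirected graphs [9], but for chain graphs Studený, Roverato and Štěpánová [17] found a new one: the definition has two readings. In the first, the conditional density of a component may vanish at configurations of its parents that have probability zero. In the second, called *strong factorisation*, it must be a probability density for every such configuration. Their Example 2 shows that the readings differ. The second is the natural one if components are viewed as mechanisms that must respond to every intervention, as in [15].

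In [17] the sample spaces are fixed. In practice they are chosen by the modeller, who may list states that never occur. We call these *null states* and ask:

*Can a failure of strong factorisation be removed by adding null states, and how many are needed?*

We have not found this question in the literature. The first answer is yes (Theorem 3). Thus, on finite sample spaces, strong factorisation is not a property of the probability measure alone, and up to null states the two readings coincide.

The number of states needed is what separates them. Let $s(F,k)$ be the worst-case number of states per node for a component with undirected graph $F$, whose variables originally have at most $k$ states. For a tree with maximum degree $\Delta$ we prove
$$s(F,k)=k+(\Delta+1)^k-(\Delta+1).$$
The main result, Theorem 10, concerns $k\ge3$ and classes of graphs that exclude a minor (for example, planar graphs) or are closed under connected induced subgraphs. On such a class, $s(F,k)$ is bounded iff the treewidth is bounded and there are spanning trees of bounded degree.

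The idea is that the nodes of a component use their null states to certify that the configuration of their parents is impossible. This relates the question to *local certification* in distributed computing [4, 10, 16]. There the verifier is usually the same for all graphs and sees a whole neighbourhood. Here it may depend on the graph, but each test sees only one complete set.

Our lower bounds use the fooling set method [13]. Similar arguments were applied to the complementation of word and picture automata [2, 11] and to certificates of non-3-colourability [10]. The upper bound for bounded treewidth combines variable elimination [6] with a structure theorem of Cook, Kim and Masařík [4], which continues the work of [3].

### 1.1. Structure of the paper

Section 2 fixes the notation and states the graph-theoretical results we use. Section 3 shows that the repair is always possible. Section 4 develops the lower bound method and settles trees. Section 5 contains the characterisation and the contrast between binary and ternary variables. The longer proofs are in the Appendix. Statements labelled as Facts are quoted from the literature; the others are proved here.

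## 2. BASIC CONCEPTS

### 2.1. Chain graphs and factorisation

We follow the terminology of [17]. Let $H$ be a chain graph over $N$ and let $C$ be one of its components. We write $F=H_C$ for the connected undirected graph induced on $C$, and $P=\mathrm{pa}_H(C)$ for its set of parents. The *closure graph* of $C$ has node set $C\cup P$. Two of its nodes are adjacent if they are adjacent in $H$ or both lie in $P$.

Let $\mathcal D(F)$ be the class of non-empty complete sets of $F$, and put $\pi(D)=\bigcap_{v\in D}\mathrm{pa}_H(v)$ for $D\in\mathcal D(F)$. The complete sets of the closure graph are the subsets of $P$ and the subsets of the sets $D\cup\pi(D)$.

Every $i\in N$ has a finite non-empty sample space $\mathsf X_i$, and $\mathsf X_A=\prod_{i\in A}\mathsf X_i$. Given a density $p$ on $\mathsf X_N$, a *version* of the conditional density is any function $p_{C|P}$ with $p_{C\cup P}=p_P\cdot p_{C|P}$. It is *regular* if $p_{C|P}(\cdot\,|z)$ is a probability density for every $z\in\mathsf X_P$.

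The density $p$ *factorises* with respect to $H$ if
$$p=\prod_C p_{C|\mathrm{pa}_H(C)} \tag{1}$$
for some versions, each of which is a product of non-negative functions on complete sets of its closure graph. It *factorises strongly* if these versions can be chosen regular. By Proposition 10 of [17], if (1) holds for one choice of versions, then it holds for all.

### 2.2. Facts on undirected graphs

We write $\mathrm{tw}(F)$ for the treewidth of a connected graph $F$, and $\tau(F)$ for the least maximum degree of a spanning tree of $F$. Treewidth does not increase under taking minors. A graph of treewidth at most $t$ is a subgraph of a decomposable graph whose cliques have at most $t+1$ nodes.

**Fact 1** ([5], Chapter 7). For every set $Z$ of nodes there is a set $S$ with $|S|\le\mathrm{tw}(F)+1$ such that each component of $F-S$ contains at most half of $Z$.

**Fact 2** (Win [18]). Let $d\ge3$. If $F$ is connected and $F-S$ has at most $(d-2)|S|+2$ components for every $S$, then $\tau(F)\le d$.

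**Fact 3** (Demaine and Hajiaghayi [7]). In a class of graphs excluding a fixed minor, a graph of treewidth $t$ has an $\Omega(t)\times\Omega(t)$ grid minor.

**Fact 4** (Korhonen [12], Corollary 1). For all $d$ and $n$, every graph with maximum degree at most $d$ and sufficiently large treewidth has an induced subgraph that is a (possibly subdivided) $n\times n$ wall or the line graph of one.

An *elimination tree* of $F$ is a rooted tree on the nodes of $F$ such that, for every line of $F$, one end lies below the other. It need not be a subgraph of $F$. Let $v^+$ be the node directly above $v$, and let $C_v$ consist of $v$ and all nodes below it. Let $\partial_v$ be the set of nodes outside $C_v$ with a neighbour in $C_v$.

**Fact 5** (Cook, Kim and Masařík [4]). For every $t$ there is a number $g$ with the following property. Every connected graph $F$ with $\mathrm{tw}(F)\le t$ has an elimination tree with all $|\partial_v|\le g$, together with a path $\rho_v$ in $F$ from $v$ to $v^+$ for each non-root $v$, such that every node is a non-final node of at most $g$ of these paths.

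In the terms of § 3.2 of [4], bounded treewidth implies bounded *locally verifiable treewidth*. Paths consisting of a single line are omitted there; including them raises the count by at most one.

## 3. ADDING NULL STATES

**Definition 1.** Let $\mathsf Y_i\supseteq\mathsf X_i$, $i\in N$, be finite sets. The *null extension* of $p$ to $\mathsf Y_N$ is the density equal to $p$ on $\mathsf X_N$ and to zero elsewhere. States in $\mathsf X_i$ are called *old*, and the other states *new*.

**Example 1.** Take the graph with lines $c-d$, $a-b$ and arrows $c\to a$, $d\to b$. Let $p$ be uniform on the five binary configurations with $x_c\le x_a$, $x_d\le x_b$ and $x_ax_b=0$. This is Example 2 of [17]: every factorising version of $p_{ab|cd}$ vanishes at $x_c=x_d=1$.

Add a state $*$ to $a$ and to $b$. Allow it at $a$ only if $x_c=1$, allow it at $b$ only if $x_d=1$, and forbid it at just one of $a,b$. Nothing changes for the three possible values of $(x_c,x_d)$, while the fourth now yields $(*,*)$. Hence the null extension factorises strongly.

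### 3.1. Reduction to one component

A *weight* on $\mathsf Y_C$ is a function
$$\varphi(y,z)=\prod_{D\in\mathcal D(F)}\psi_D(y_D,z_{\pi(D)}),\qquad y\in\mathsf Y_C,\ z\in\mathsf X_P,$$
with potentials $\psi_D\ge0$. It *represents* $p$ if, whenever $p_P(z)>0$, the function $\varphi(\cdot,z)$ is a positive multiple of $p_{C|P}(\cdot\,|z)$ extended by zero. It is *regular* if $\varphi(\cdot,z)$ is not identically zero for any $z\in\mathsf X_P$.

If $p$ factorises, then it is represented by a weight on $\mathsf X_C$: omit the factors that depend on $z$ only.

**Lemma 1.** Let $p$ factorise with respect to $H$. Its null extension to $\mathsf Y_N$ factorises strongly iff, for every component $C$, some regular weight on $\mathsf Y_C$ represents $p$.

*Proof.* For the necessity, restrict a regular factorising version to $z\in\mathsf X_P$ and omit the factors that depend on $z$ only.

For the sufficiency, choose maps $r_i:\mathsf Y_i\to\mathsf X_i$ fixing the old states, and put
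$$q_C(y|z)=\varphi(y,r(z))\Big/\sum_{y'}\varphi(y',r(z)),\qquad z\in\mathsf Y_P .$$
This is a regular version for the null extension. It factorises, because the denominator is a function on the complete set $P$. The product of the $q_C$ equals $p$ on $\mathsf X_N$, since (1) does not depend on the versions. The product has total mass one, so it vanishes elsewhere. $\square$

In particular, new states in one component create no further demand in its children.

### 3.2. Refutation schemes

A *constraint system* on $F$ is a collection $R$ of sets $R_D\subseteq\mathsf X_D$, $D\in\mathcal D(F)$. A *solution* is a configuration $x\in\mathsf X_C$ with $x_D\in R_D$ for all $D$. When we describe a system, the sets $D$ that are not mentioned are unconstrained.

A weight on $\mathsf X_C$ defines a system $R(z)$ for each $z\in \mathsf X_P$: the set $R_D(z)$ is the support of $\psi_D(\cdot,z_{\pi(D)})$.

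A *refutation scheme* consists of finite sets $\mathsf W_v$, $v\in C$, and a test on $\mathsf W_D$ for each $D\in\mathcal D(F)$. The test for $D$ may depend on the sets $R_{D'}$ with $D'\supseteq D$. We require that some element of $\mathsf W_C$ passes all tests iff $R$ has no solution.

**Lemma 2.** Suppose that $p$ factorises and that a refutation scheme for $F$ and $\mathsf X_C$ is given. Then $p$ is represented by a regular weight on $\mathsf Y_C$, where $\mathsf Y_v$ is the disjoint union of $\mathsf X_v$ and $\mathsf W_v$.

*Proof.* Take a representing weight on $\mathsf X_C$. Extend $\psi_D$ to $\mathsf W_D$ by the indicator of passing the test for $R(z)$, and by zero to configurations mixing old and new states. The result depends on $z_{\pi(D)}$ only, because $\pi(D')\subseteq\pi(D)$ for $D'\supseteq D$.

As $F$ is connected, a configuration of positive weight is entirely old or entirely new. If $R(z)$ has a solution, in particular if $p_P(z)>0$, then no new configuration has positive weight. Otherwise some new configuration has weight one. $\square$

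**Theorem 3.** A density on a finite sample space factorises with respect to a chain graph iff some null extension of it factorises strongly. If the nodes of a component $C$ have at most $k$ states, then $2^{(k+1)^{|C|}}$ new states per node of $C$ suffice.

*Proof.* Restricting a factorisation of a null extension to $\mathsf X_N$ gives a factorisation of $p$.

Conversely, let every $\mathsf W_v$ be the set of all constraint systems without a solution. The test for $D$ requires that all nodes of $D$ hold the same system $R'$ and that $R'_D=R_D$. By connectedness, all tests are passed iff every node holds $R$ itself. So this is a refutation scheme, and Lemmas 1 and 2 apply. The bound follows from $\sum_Dk^{|D|}\le(k+1)^{|C|}$. $\square$

Together with Theorem 16 of [17], this gives the following.

**Corollary 4.** Let $|\mathsf X_i|\ge2$ for all $i$. Two chain graphs admit the same densities on $\mathsf X_N$ having a strongly factorising null extension iff they have the same underlying graph and complexes.

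**Remark.** Finiteness cannot be dropped from Theorem 3. In the graph of Example 1, let $c,d$ take the values $1,2$ and let $a,b$ take values in the natural numbers. Let $p$ be proportional to $(x_cx_d/3)^j$ if $x_a=x_b=j$ and $(x_c,x_d)\ne(2,2)$, and zero otherwise. This density factorises.

A regular factorising version $q$ on a countable enlargement would satisfy $q(j,j|x_c,x_d)=\alpha(j,x_c)\beta(j,x_d)\delta(x_c,x_d)$ with $\delta>0$. Then $q(j,j|2,2)$ would be a positive multiple of $q(j,j|1,2)\,q(j,j|2,1)/q(j,j|1,1)$, hence of $(4/3)^j$. This is not summable.

## 4. THE NUMBER OF STATES

**Definition 2.** Let $F$ be a connected undirected graph and $k\ge2$. We denote by $s(F,k)$ the least $m$ with the following property. Whenever $p$ factorises with respect to a chain graph having a component $C$ with $H_C=F$ and $|\mathsf X_v|\le k$ for $v\in C$, then $p$ is represented by a regular weight on some $\mathsf Y_C$ with all $|\mathsf Y_v|\le m$.

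Old states are included in the count, and no restriction is placed on the parents. By Theorem 3, $k\le s(F,k)<\infty$.

### 4.1. A test density

All our lower bounds for given $F$ and $k$ come from one density. Put $\mathsf X_v=\{0,\dots,k-1\}$. For every $D\in\mathcal D(F)$ and $\xi\in\mathsf X_D$, introduce a binary node $(D,\xi)$, called a *switch*, with arrows to all nodes of $D$. Join every two switches by a line, so that they form a component $P$.

Identify $z\in\mathsf X_P$ with the constraint system in which $\xi\in R_D$ iff the switch $(D,\xi)$ is on. Let $p^{F,k}$ be uniform on the pairs $(x,z)$ such that $x$ is a solution of $z$. It is proportional to a product of indicators on the sets $D\cup\{(D,\xi)\}$, so it factorises.

Merging $P$ and $C$ is feasible in the sense of [17]. The result is an undirected graph, with respect to which $p^{F,k}$ factorises strongly as it stands. Thus the bounds below measure the cost of a single feasible splitting.

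Let $T$ be the set of solutions of a constraint system. We say that $x\in T$ is *detected in* $A\subseteq C$ if there is $D\in\mathcal D(F)$, $D\subseteq A$, such that $x'_D\ne x_D$ for all other $x'\in T$.

**Lemma 5.** Let $T\ne\emptyset$ be the set of solutions of a constraint system on $F$. Let $S\subseteq C$, and let $A_1,\dots,A_r$, $r\ge2$, be pairwise disjoint subsets of $C$, which may meet $S$. Suppose that no component of $F-S$ meets two of the $A_i$, and that every $x\in T$ is detected in every $A_i$. If a regular weight on $\mathsf Y_C$ represents $p^{F,k}$, then
$$|\mathsf Y_S|\ \ge\ |T|+r^{|T|}-r .$$

The proof is in Section A1.

**Corollary 6.**

(a) If $F-S$ has $r\ge2$ components, then $s(F,k)^{|S|}\ge k+r^k-r$.

(b) If $F$ is complete on $n\ge2$ nodes and $h=\lfloor n/2\rfloor$, then $s(F,k)\ge2^{k^h/h}$.

*Proof.* For (a), require equal values at the ends of every line, and let the $A_i$ be the components of $F-S$. The solutions are the $k$ constant configurations.

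For (b), take disjoint sets $A_1,A_2$ of size $h$ and put $S=A_1$. Require equality along a matching between $A_1$ and $A_2$, and fix the value of the remaining node, if there is one. There are $k^h$ solutions, each detected by $D=A_1$ and by $D=A_2$. $\square$

By (b) and Theorem 3, for fixed $k$ the largest value of $s(F,k)$ over graphs with $n$ nodes is $2^{2^{\Theta(n)}}$.

### 4.2. Trees

**Theorem 7.** Let $F$ be a tree, let $d_v$ be the degree of $v$ in $F$, and put
$$m_v=k+(d_v+1)^k-(d_v+1).$$
In the situation of Definition 2, $p$ is represented by a regular weight with $|\mathsf Y_v|\le m_v$ for all $v$. Every regular weight representing $p^{F,k}$ has $|\mathsf Y_v|\ge m_v$ for all $v$. In particular, $s(F,k)=\max_vm_v$.

The proof is in Section A2. For instance, a two-node component with $k$ states per node needs exactly $2^k-2$ new states at each node in the worst case. A binary path with at least three nodes has $s(F,2)=8$, whatever its length.

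## 5. CHARACTERISATION OF BOUNDED COST

### 5.1. Two obstacles

For bounded treewidth, $s(F,k)$ and $\tau(F)$ are polynomially related.

**Proposition 8.** For all $k\ge2$ and $t\ge1$ there is a constant $c$ such that every connected graph $F$ with at least two nodes and $\mathrm{tw}(F)\le t$ satisfies
$$s(F,k)\le(\tau(F)+1)^c\qquad\text{and}\qquad \tau(F)\le s(F,k)^{t+1}+t+2 .$$

The second obstacle is a grid minor that is large relative to the treewidth.

**Proposition 9.** If $k\ge3$ and a connected graph $F$ has an $n\times n$ grid minor, then
$$\log_2s(F,k)\ \ge\ \frac{\lfloor n/3\rfloor^2}{32\,(\mathrm{tw}(F)+1)} .$$

The proofs are in Sections A3 and A4. The treewidth appears in the denominator because the rest of $F$ may help to carry a certificate across the grid.

**Theorem 10.** Let $k\ge3$ and let $\mathcal G$ be a class of connected graphs. Assume that

(i) $\mathcal G$ excludes a fixed minor, or

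(ii) $\mathcal G$ contains all connected induced subgraphs of its members.

Then $s(F,k)$ is bounded on $\mathcal G$ iff both $\mathrm{tw}(F)$ and $\tau(F)$ are bounded on $\mathcal G$. The sufficiency holds for every class and every $k\ge2$.

*Proof.* The sufficiency follows from Proposition 8. For the necessity, suppose that $s(F,k)$ is bounded on $\mathcal G$.

Under (i), Fact 3 and Proposition 9 give $\log_2s(F,k)=\Omega(\mathrm{tw}(F))$. So the treewidth is bounded, and then so is $\tau(F)$, by Proposition 8.

Under (ii), Corollary 6 bounds the sizes of the stars and of the complete graphs in $\mathcal G$. Ramsey's theorem, applied to the neighbourhood of a node, then bounds the maximum degree, and hence $\tau(F)$. If the treewidth were unbounded, Fact 4 would put arbitrarily large walls, or their line graphs, into $\mathcal G$. These are planar graphs of unbounded treewidth, which contradicts case (i). $\square$

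### 5.2. Binary variables

The assumption $k\ge3$ cannot be omitted.

**Proposition 11.** If $F$ is connected and triangle-free, with maximum degree $\Delta$, then $s(F,2)\le(2\Delta+2)^9$.

The proof is in Section A5. Since the $n\times n$ grid has treewidth $n$ for $n\ge2$, Propositions 9 and 11 give a sharp contrast.

**Corollary 12.** For the $n\times n$ grid $\Gamma_n$, the numbers $s(\Gamma_n,2)$ are bounded, whereas $s(\Gamma_n,3)\ge2^{\Omega(n)}$.

## CONCLUSIONS

On finite sample spaces, the two readings of chain graph factorisation differ only through states that never occur. The number of such states needed to pass from one reading to the other is governed by

- the least degree of a spanning tree of the component, if its treewidth is bounded, and
- the treewidth itself, which forces at least exponential growth when a fixed minor is excluded and $k\ge3$.

We have not decided whether Theorem 10 holds without (i) or (ii). Our method gives no growing lower bound for expanders of bounded degree. We have also not characterised the classes of bounded cost for binary variables.

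## APPENDIX: THE PROOFS

### A1. Proof of Lemma 5

Let $R$ be the given system. For $x\in T$ and $i\le r$, choose $D\subseteq A_i$ detecting $x$, and let $e_i(x)$ be the switch $(D,x_D)$. These switches are pairwise distinct, and they are on in $R$.

Given $u_1,\dots,u_r\subseteq T$, obtain $z(u_1,\dots,u_r)$ from $R$ by turning off $e_i(x)$ for all $i$ and all $x\in T\setminus u_i$. Its set of solutions is $\bigcap_iu_i$. If this set is non-empty, it is therefore the support of $\varphi(\cdot,z(u_1,\dots,u_r))$.

**I.** *There is a partition of $C\setminus S$ into possibly empty sets $Q_1,\dots,Q_r$ such that*
$$\varphi(y,z(u_1,\dots,u_r))=\prod_i\varphi_i(y_S,y_{Q_i},u_i).$$

Put each component of $F-S$ into $Q_i$ if it meets $A_i$, and into $Q_1$ if it meets none of these sets. For a complete set $D$, the set $D\setminus S$ lies within one component of $F-S$. The potential $\psi_D$ involves only switches $(D',\xi)$ with $D'\supseteq D$. So it depends on $u_i$ only if $D\subseteq A_i$, and then $D\setminus S\subseteq Q_i$. Hence each potential can be assigned to one $\varphi_i$.

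**II.** *The map $x\mapsto x_S$ is injective on $T$.*

Let $x_S=x'_S$, and let $y$ agree with $x$ on $S\cup Q_1$ and with $x'$ elsewhere. By Step I, $y$ has positive weight under both $z(\{x\},T,\dots,T)$ and $z(T,\{x'\},T,\dots,T)$. Thus $x=y=x'$.

We now regard $T$ as a subset of $\mathsf Y_S$. Let $U_i(u)$ be the set of $\eta\in\mathsf Y_S$ for which $\varphi_i(\eta,\cdot,u)$ is not identically zero. By Step I, $\bigcap_iU_i(u_i)$ is the projection to $S$ of the support of $\varphi(\cdot,z(u_1,\dots,u_r))$. By regularity it is never empty. Moreover,
$$\bigcap_iU_i(u_i)=\bigcap_iu_i\qquad\text{whenever the right-hand side is non-empty.}\tag{2}$$
In particular $T\subseteq U_j(T)$ for all $j$. Taking $u_j=T$ for $j\ne i$ in (2), we get $U_i(u)\cap T\subseteq u$ for every non-empty $u$.

**III.** *The set $\mathsf Y_S\setminus T$ has at least $r^{|T|}-r$ elements.*

For a non-constant map $\sigma:T\to\{1,\dots,r\}$, the sets $u_i^\sigma=T\setminus\sigma^{-1}(i)$ are non-empty and have empty intersection. Choose $\eta_\sigma\in\bigcap_iU_i(u_i^\sigma)$. By the last inclusion, $\eta_\sigma\notin T$.

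Suppose that $\eta_\sigma=\eta_{\sigma'}$ and $\sigma(x)=i\ne\sigma'(x)$. Then $x$ belongs to $u_i^{\sigma'}$ and to $u_j^\sigma$ for all $j\ne i$. Applying (2) to these sets gives $\eta_\sigma\in T$, a contradiction. So the $\eta_\sigma$ are distinct. $\square$

### A2. Proof of Theorem 7

The lower bound is trivial if $d_v=0$. Otherwise apply Lemma 5 with equality on all lines and $S=\{v\}$. As the sets $A_i$, take $\{v\}$ and the $d_v$ components of $F-v$.

For the upper bound, take a representing weight on $\mathsf X_C$. Whenever $\psi_D(\cdot,z_{\pi(D)})$ is identically zero, replace it by the constant one. This affects only configurations $z$ of probability zero, and it makes all sets $R_D=R_D(z)$ non-empty. We write $R_v$ and $R_{vw}$ for the sets attached to nodes and lines.

The new states of $v$ are the non-constant maps $\sigma$ from $\mathsf X_v$ to the set consisting of $v$ and its neighbours in $F$. This gives $|\mathsf Y_v|\le m_v$. For a neighbour $w$, put $E(y_v,w)=y_v^{-1}(w)$ if $y_v$ is new, and $E(y_v,w)=\mathsf X_v$ if $y_v$ is old. On configurations containing a new state, define the potentials as the indicators of
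$$R_v\cap y_v^{-1}(v)=\emptyset,\qquad R_{vw}\cap\big(E(y_v,w)\times E(y_w,v)\big)=\emptyset.\tag{3}$$

**I.** *If $R$ has a solution $x$, then every configuration containing a new state has weight zero.*

Suppose that $y$ has positive weight and $y_v$ is new. By (3), $w=y_v(x_v)$ differs from $v$, the state $y_w$ is new, and $y_w(x_w)\ne v$. Repeating this argument gives an infinite walk that never turns back, which is impossible in a finite tree.

Hence the extended weight represents $p$. The next step shows that it is regular.

**II.** *Every subtree $F'$ has a configuration at which all potentials of its nodes and lines are positive.*

We use induction on the size of $F'$. If the constraints within $F'$ have a solution, take it. Otherwise root $F'$. Let $G_v$ be the set of values of $v$ that extend to a solution on the subtree formed by $v$ and the nodes below it. This set is empty at the root. Define $\sigma_v(a)$ to be

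- $v$, if $a\notin R_v$;
- a neighbour $w$ below $v$ with $(\{a\}\times G_w)\cap R_{vw}=\emptyset$, if $a\in R_v\setminus G_v$;
- the neighbour above $v$, if $a\in G_v$.

Treated as new states, these maps satisfy (3), but some of them may be constant.

Say that $v$ *relies on* a neighbour $w$ if $R_{vw}$ meets $\sigma_v^{-1}(w)\times\mathsf X_w$. Suppose that $\sigma_v$ is constant with value $w$. Then $w\ne v$, as $R_v\neq\emptyset$. The node $v$ relies on $w$, as $R_{vw}\ne\emptyset$, and on no other node. By (3), $w$ does not rely on $v$.

Contract each maximal connected set of nodes with non-constant maps. In the resulting tree, reliance orients some lines, none of them in both directions, so there is a vertex with no outgoing line. It is not a node with a constant map. It is therefore a contracted set $I$, none of whose nodes relies on a node outside $I$.

Use the states $\sigma_v$ on $I$, and the induction hypothesis on each component of $F'-I$. A line leaving $I$ satisfies (3) whatever the state at its other end. $\square$

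### A3. Proof of Proposition 8

Write $\tau=\tau(F)$. Take the elimination tree and the paths from Fact 5, and put $B_v=\partial_v\cup\{v\}$. If $w^+=v$, then $\partial_w\subseteq B_v$.

**I.** *At most $(g+1)\tau$ nodes lie directly below any node $v$.*

If $w^+=v$, then $C_w$ is a union of components of $F-B_v$. Deleting $B_v$ from a spanning tree of maximum degree $\tau$ leaves at most $|B_v|\tau$ components, so the same bound holds for $F-B_v$.

**II.** *There is a refutation scheme with $|\mathsf W_v|\le2^{gk^g}(1+(g+1)\tau)^{k^{g+1}}$.*

A state of $v$ consists of

- a set $M_w^v\subseteq\mathsf X_{\partial_w}$ for each $w$ such that $v$ is a non-final node of $\rho_w$, and
- a map $\sigma_v:\mathsf X_{B_v}\to\{v\}\cup\{w:w^+=v\}$.

Put $M_v=M_v^v$, except at the root, where $M_v$ is the one-point set $\mathsf X_\emptyset$. The tests are as follows.

(a) At a node $v$: if $\xi_{\partial_v}\in M_v$ and $\sigma_v(\xi)=v$, then $\xi_D\notin R_D$ for some complete $D$ with $v\in D\subseteq B_v$.

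(b) On each line $a-b$ of $\rho_w$ other than the last: $M_w^a=M_w^b$.

(c) On the last line $a-v$ of $\rho_w$, where $v=w^+$: if $\sigma_v(\xi)=w$, then $\xi_{\partial_w}\in M_w^a$.

Suppose that all tests are passed and that $x$ is a solution. Then $x_{\partial_v}\in M_v$ holds at the root. If it holds at $v$, then $w=\sigma_v(x_{B_v})$ lies directly below $v$ by (a), and it holds at $w$ by (b) and (c). This gives an infinite descent, which is impossible.

Conversely, suppose that there is no solution. Let every copy of $M_w$ be the set of configurations on $\partial_w$ with no extension to $C_w$ satisfying all constraints whose sets meet $C_w$. This agrees with our convention at the root.

A complete set meeting $C_v$ either contains $v$ and lies in $B_v$, or meets some $C_w$ with $w^+=v$ and lies in $C_w\cup\partial_w$. The sets $C_w$ are disjoint. So if $\xi_{\partial_v}\in M_v$, then either $\xi$ violates a constraint as in (a), or $\xi_{\partial_w}\in M_w$ for some $w$ with $w^+=v$. Define $\sigma_v(\xi)$ accordingly, and put $\sigma_v(\xi)=v$ if $\xi_{\partial_v}\notin M_v$. All tests are then passed.

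Since $\tau\ge1$ and $g$ depends only on $t$, Lemma 2 gives the first inequality. The second is trivial if $\tau\le t+3$. Otherwise it follows from Corollary 6 (a) and the next step, because $k+r^k-r\ge r$.

**III.** *If $\tau\ge t+4$, then deleting some set of at most $t+1$ nodes leaves at least $\tau-t-2$ components.*

By Fact 2 with $d=\tau-1$, there is a non-empty $S$ such that $F-S$ has more than $(\tau-3)|S|$ components. Contract each of them to a node. Extend the resulting graph to a decomposable graph with cliques of size at most $t+1$. Order its nodes so that the later neighbours of each node form a complete set, necessarily of size at most $t$.

At most $t|S|$ contracted nodes are later neighbours of a node of $S$. Consider any other contracted node. Its neighbours before the extension form a non-empty subset of $S$, and they all come later. If $v$ is the earliest of them, they all lie in the set $S_v$ formed by $v$ and its later neighbours in $S$.

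Some $v$ arises in this way for more than $\tau-3-t$ contracted nodes. Each of these is a component of $F-S_v$, and $|S_v|\le t+1$. $\square$

### A4. Proof of Proposition 9

Put $m=\lfloor n/3\rfloor$ and $t=\mathrm{tw}(F)$. Since $s(F,k)\ge2$, we may assume $m^2>32$. States other than $0,1,2$ are forbidden throughout.

**I.** *Let $\ell\ge1$, and consider the grid with rows $1,\dots,m+\ell$ and columns $-2\ell,\dots,2\ell$. It has a constraint system with exactly $\ell m$ solutions $x^{ij}$, where $1\le i\le\ell$ and $1\le j\le m$. At each of the two nodes in row $j$ and columns $\pm(2i-1)$, the only solution with value 2 is $x^{ij}$.*

We state the rules for the non-negative columns and mirror them in the other half. The *next* entry is the neighbour in the same row farther from column 0.

(a) In column 0, the rows $1,\dots,m$ spell a word $0\cdots012\cdots2$ with exactly one 1, and so do the remaining rows. That is, within each of the two blocks the consecutive pairs are $00$, $01$, $12$ or $22$, the first entry is not 2, and the last is not 0.

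(b) In an even column other than $2\ell$, an entry is 1 iff the next entry is non-zero. Column $2\ell$ contains no 1.

(c) In an odd column, an entry is 1 iff the next entry is 1. If it is 2, then so is the next.

(d) In a positive even column, two adjacent entries are both 2 or both different from 2.

(e) For each $i$: if the entry in row $m+i$ and column $2i$ is 2, then so is the entry in row $m+i$ and column $2i-1$.

Given a solution, let $j$ and $m+i$ be the rows with 1 in column 0, and call them *active*. By (b) and (c), an inactive row has 0 in all odd columns and no 1 in even columns. An active row has 1 in the columns $0,\dots,2i'-2$ for some $i'\le\ell$, then 2 in the columns $2i'-1$ and $2i'$, and continues like an inactive row.

By (d), column $2i'$ consists of 2's. By (e), a positive even column $2i''$ can consist of 2's only if row $m+i''$ is active, that is, if $i''=i$. Hence $i'=i$ in both active rows, and the other positive even columns contain no 2.

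The solution is thus determined by $(i,j)$. Conversely, the array just described satisfies (a)–(e). The claim about the value 2 follows from this description.

Now fix branch sets of the $n\times n$ grid minor in $F$. For $1\le a,b\le m$, choose a node $v_{ab}$ in the branch set of the grid point in row $2a$ and column $2b$.

**II.** *After possibly transposing the grid, there are a set $S$ with $|S|\le t+1$, a partition $C=A_1\cup A_2$ and an integer $h$ with the following properties. No component of $F-S$ meets both parts. For at least $m^2/32$ triples $(a,b,b')$ with $b<b'$ and $b+b'=h$, the nodes $v_{ab}$ and $v_{ab'}$ lie in different parts.*

Apply Fact 1 to the nodes $v_{ab}$. Call the components of $F-S$ and the singletons of $S$ *classes*. Each class contains at most half of the $v_{ab}$.

For independent uniform $a,a',b,b'$, the nodes $v_{ab}$ and $v_{a'b'}$ lie in different classes with probability at least $1/2$. So one of the pairs $v_{ab},v_{ab'}$ and $v_{ab'},v_{a'b'}$ does so with probability at least $1/4$. By transposing, assume it is the first. This gives at least $m^3/8$ triples with $b<b'$.

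Assign each class to $A_1$ or $A_2$ independently and uniformly at random. Some assignment splits at least $m^3/16$ of these triples. Finally, $b+b'$ takes fewer than $2m$ values.

**III.** *There is a constraint system on $F$ with at least $m^2/32$ solutions, all detected in both $A_1$ and $A_2$.*

List the pairs $b<b'$ in $\{1,\dots,m\}$ with sum $h$ as $(b_i,b'_i)$, $1\le i\le\ell$, from the innermost outwards. Note that $\ell\le m/2$. From the $n\times n$ grid select

- the rows $2,4,\dots,2m$ and $2m+1,\dots,2m+\ell$;
- the column $2b_1+1$, and the columns $2b_i-1,\ 2b_i,\ 2b'_i,\ 2b'_i+1$ for all $i$.

These rows and columns yield the grid of Step I as a minor of $F$. Its branch sets in row $j$ and columns $-(2i-1)$ and $2i-1$ contain $v_{jb_i}$ and $v_{jb'_i}$, respectively.

Transfer the constraints of Step I to $F$ as follows. Require equality on the lines inside each branch set. Place each constraint on a corresponding node or line of $F$. Fix the value 0 outside the branch sets. The solutions again correspond to the $x^{ij}$.

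Whenever $v_{jb_i}$ and $v_{jb'_i}$ lie in the same part, forbid the value 2 at $v_{jb_i}$. This removes exactly the solution $x^{ij}$. Each remaining solution is detected by its two nodes, one in each part.

The resulting solution set $T$ has $|T|\ge m^2/32>1$. Lemma 5 with $r=2$ gives
$$s(F,k)^{t+1}\ \ge\ |T|+2^{|T|}-2\ \ge\ 2^{m^2/32}.\qquad\square$$

### A5. Proof of Proposition 11

We may take $\mathsf X_v=\{0,1\}$, since a missing state can be treated as forbidden. All constraints are on nodes and lines. Form a directed graph on the *literals* $(v,a)$, with an arc $(v,a)\to(w,b)$ if $v-w$ is a line and $(a,1-b)\notin R_{vw}$, and an arc $(v,a)\to(v,1-a)$ if $a\notin R_v$. By the criterion of Aspvall, Plass and Tarjan [1], $R$ has no solution iff the two literals of some node are reachable from each other.

Fix a spanning tree of $F$. In our scheme, each node either is *marked* or points to one of its neighbours in the tree. The test on a line of the tree requires that exactly one end points to the other. Since the tree has $|C|-1$ lines, exactly one node is marked, and it can be any node.

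The nodes also describe two sets of arcs $E_0$ and $E_1$. For each of these sets and each of its two literals, a node names at most one incoming and at most one outgoing arc. The tests on nodes and lines check that every named arc exists and is named at both of its ends.

The test on a node $v$ further checks the out-degree minus the in-degree of its literals in $E_a$, for $a=0,1$. This difference must be zero, unless $v$ is marked. In that case it must be $+1$ at $(v,a)$ and $-1$ at $(v,1-a)$.

If all tests are passed and $v$ is the marked node, then each $E_a$ contains a path from $(v,a)$ to $(v,1-a)$. Conversely, two such paths give states that pass all tests. So this is a refutation scheme. It has at most $(\Delta+1)(2\Delta+2)^8$ states per node, and Lemma 2 gives the bound. $\square$
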